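\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\SOL}{SOL}

\begin{document}

\title{An elementary proof of the unique solvability of weakly homogeneous generalized variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bai, Huang and Zheng proved that a generalized variational inequality with a strictly monotone pair of weakly homogeneous mappings has exactly one solution, provided that a degree condition and a condition on the leading terms hold. We give a short proof of their theorem. The degree condition serves only to put the constraint set in the range of one of the two mappings. After that, existence follows from uniqueness by compactness and the connectedness of an interval. No exceptional family of elements, fixed point theorem, separation theorem or existence theorem for variational inequalities is used.\vspace{3mm}

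\noindent{\bf Key words:}\hspace{2mm} Generalized variational inequality, Weakly homogeneous mapping, Strict monotonicity, Connectedness, Finite intersection property.\vspace{3mm}

\noindent{\bf Mathematics Subject Classifications (2020):}\hspace{2mm} 90C33, 47J20
\end{abstract}

\section{Introduction}\label{s1}

Generalized variational inequalities (GVIs), due to Noor \cite{N88}, extend variational inequalities (VIs) and complementarity problems from one mapping to a pair of mappings $(f,g)$. Pang and Yao \cite{PY95} studied their unique solvability under strong monotonicity. That property often fails for the weakly homogeneous mappings of Gowda and Sossa \cite{GS19}. For the GVI with such mappings (WHGVI), Bai, Huang and Zheng \cite{BHZ20} showed that strict monotonicity suffices, given two further conditions. Their proof extends $f$ to the whole space, rewrites the problem as a projection equation, and derives an alternative theorem from a homotopy of this equation. It then rules out the resulting exceptional family of elements by an asymptotic analysis.

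Other tools are available when the constraint set is compact. Amini-Harandi and L\'aszl\'o \cite{AL13} compose $f$ with a selection of $g^{-1}$ and, under a continuity assumption, apply the theorem of Hartman and Stampacchia \cite{HS66}. For a single mapping with a monotonicity property, fixed point theorems can be avoided. This goes back to Wald's proof of the existence of an economic equilibrium, which John \cite{J99} recast as an elementary induction for VIs. Other elementary proofs are due to Quah \cite{Q08} for exchange economies and Crouzeix \cite{C16} for monotone VIs on compact sets.

In this paper we prove the main theorem of \cite{BHZ20} by an induction in the spirit of Wald and John, applied directly to the pair $(f,g)$. The contribution is twofold.
\begin{itemize}
\item First, the proof is short and self-contained. It does not extend $f$, invert $g$ or project onto the constraint set $K$, and it quotes no existence theorem for VIs.
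\item Second, it gives a stronger statement, in which the degree condition is replaced by $K\subseteq g(H)$. This statement also contains the companion theorem of \cite{BHZ20} for injective $g$, and shows that injectivity need not be assumed there.
\end{itemize}

Sect.~\ref{s2} fixes the notation. In Sect.~\ref{s3}, we state the theorem of \cite{BHZ20} and deal with its degree condition. The proof is in Sect.~\ref{s4}, followed by a comparison with other arguments and an example. Sect.~\ref{s5} concludes.

\section{Preliminary}\label{s2}

In what follows, $H$ is a real Hilbert space of finite dimension, $C\subseteq H$ is a closed convex cone, and $K\subseteq H$ is nonempty, closed and convex. The recession cone $K^\infty$ consists of all limits of sequences $y^k/t_k$ with $y^k\in K$ and $t_k\to\infty$. We write $\conv$ for the convex hull.

\subsection{Weakly homogeneous mappings and GVIs}

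\begin{definition}{\rm(\cite{GS19})}
A mapping $f:C\to H$ is weakly homogeneous of degree $\delta>0$ if it is continuous and there is a continuous $f^\infty:C\to H$, its leading term, such that $f^\infty(\lambda x)=\lambda^\delta f^\infty(x)$ for all $x\in C$ and $\lambda>0$, and $f(x)-f^\infty(x)=o(\|x\|^\delta)$ as $\|x\|\to\infty$ in $C$.
\end{definition}

Thus, if $x^k\in C$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to u$, then $u\in C$ and
\begin{equation}\label{lim}
\frac{f(x^k)}{\|x^k\|^{\delta}}=f^\infty\Big(\frac{x^k}{\|x^k\|}\Big)+o(1)\longrightarrow f^\infty(u).
\end{equation}

Let $f:C\to H$ and $g:H\to H$ be weakly homogeneous with $g^{-1}(K)\subseteq C$. The problem WHGVI$(f,g,K)$ asks for $x\in H$ with
$$
g(x)\in K\quad\text{and}\quad \langle f(x),y-g(x)\rangle\geq0\quad\text{for all } y\in K.
$$
We call $f$ {\it strictly monotone with respect to $g$ on $K$} if
$$
\langle f(x)-f(z),g(x)-g(z)\rangle>0\quad\text{for all distinct } x,z\in g^{-1}(K).
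$$
As in \cite{BHZ20}, we put $B:=\{x\in H\mid\|x\|=1\}$ and $R:=\{x\in H\mid g^\infty(x)\in K^\infty\}$.

\subsection{Degree theory}

The degree occurs here only because a hypothesis of \cite{BHZ20} is phrased in terms of it. For continuous $g:H\to H$, the integer $\deg(g,\Omega,b)$ is defined when $\Omega$ is bounded and open and $b\notin g(\partial\Omega)$. We need two of its basic properties \cite[Chapter~6]{OR70}:
\begin{description}
\item[\rm(D1)] if the segment $[b,y]$ misses $g(\partial\Omega)$, then $\deg(g,\Omega,y)=\deg(g,\Omega,b)$;
\item[\rm(D2)] if $\deg(g,\Omega,y)\neq0$, then $y\in g(\Omega)$.
\end{description}

\section{Discussion of the degree condition}\label{s3}

The main theorem of \cite{BHZ20}, which is the first theorem of Sect.~4 there, reads as follows.

\begin{theorem}\label{old}{\rm(\cite{BHZ20})}
Let $f:C\to H$ and $g:H\to H$ be weakly homogeneous of degrees $\delta_1>0$ and $\delta_2>0$, with $g^{-1}(K)\subseteq C$. Let $\hat x\in H$, let $\Pi_K(\hat x)$ be its projection onto $K$, and put $\Omega_r:=\{x\in H\mid\|g(x)\|<r\}$. Assume that $\deg(g,\Omega_r,\Pi_K(\hat x))$ is defined and nonzero for $r>\|\Pi_K(\hat x)\|$, and that
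\begin{description}
\item[\rm(i)] $f$ is strictly monotone with respect to $g$ on $K$;
\item[\rm(ii)] $\langle f^\infty(x),g^\infty(x)\rangle\neq0$ for all $x\in B\cap R$.
\end{description}
Then WHGVI$(f,g,K)$ has exactly one solution.
\end{theorem}

The proof in \cite{BHZ20} uses the degree condition for $\hat x=0$ and all $r>\|\Pi_K(0)\|$. Here any one point $\hat x$ will do, and (ii) is needed only at points of $C$, the domain of $f^\infty$. All that we take from the degree condition is the following.

\begin{proposition}\label{onto}
Under the degree condition of Theorem \ref{old}, $g(H)=H$.
\end{proposition}
\begin{proof}
Let $y\in H$, $b:=\Pi_K(\hat x)$ and $r>\max\{\|b\|,\|y\|\}$. Since $\|g\|=r$ on $\partial\Omega_r$, the segment $[b,y]$ misses $g(\partial\Omega_r)$. Hence $y\in g(\Omega_r)$ by (D1) and (D2).
\end{proof}

\section{Unique solvability derived by using connectedness}\label{s4}

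By Proposition \ref{onto}, Theorem \ref{old} is a special case of the next result.

\begin{theorem}\label{main}
Let $f:C\to H$ and $g:H\to H$ be weakly homogeneous of degrees $\delta_1>0$ and $\delta_2>0$, with $g^{-1}(K)\subseteq C$ and $K\subseteq g(H)$. If conditions {\rm(i)} and {\rm(ii)} of Theorem \ref{old} hold, then WHGVI$(f,g,K)$ has exactly one solution.
\end{theorem}

\begin{proof}
For $x$ in the closed set $g^{-1}(K)$ and $y\in K$, let
$$
\varphi(x,y):=\langle f(x),y-g(x)\rangle .
$$
This function is continuous, and it is affine in $y$. For $y\in K$ and $L\subseteq K$, put
\begin{align*}
S(y)&:=\{x\in g^{-1}(K)\mid\varphi(x,y)\geq0\},\\
\SOL(L)&:=\{x\in g^{-1}(L)\mid \varphi(x,y)\geq0\text{ for all }y\in L\}.
\end{align*}
We must show that $\SOL(K)$ is a single point.\vspace{2mm}

{\bf Step 1.} {\it For each $L\subseteq K$, the set $\SOL(L)$ has at most one point.}

If $x,z\in\SOL(L)$, then
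$$
0\leq\varphi(x,g(z))+\varphi(z,g(x))=-\langle f(x)-f(z),g(x)-g(z)\rangle,
$$
so $x=z$ by (i).\vspace{2mm}

{\bf Step 2.} {\it For each $y\in K$, the set $S(y)$ is compact.}

It is closed. If it is unbounded, take $x^k\in S(y)$ with $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to u$. By \eqref{lim}, $g^\infty(u)=\lim g(x^k)/\|x^k\|^{\delta_2}\in K^\infty$, so $u\in B\cap R\cap C$. Write $y=g(z)$. By (i) and the definition of $S(y)$,
$$
\langle f(z),g(x^k)-y\rangle\leq\langle f(x^k),g(x^k)-y\rangle\leq0 .
$$
Divide by $\|x^k\|^{\delta_1+\delta_2}$. The left term tends to $0$ because $\delta_1>0$, and the middle term tends to $\langle f^\infty(u),g^\infty(u)\rangle$. This number is therefore $0$, contrary to (ii).\vspace{2mm}

{\bf Step 3.} {\it For any $y_1,\ldots,y_m\in K$, not necessarily distinct, the set $\SOL(\conv\{y_1,\ldots,y_m\})$ is nonempty.}

For $m=1$, take any $x$ with $g(x)=y_1$. Assume the claim for $m$ points, and let $y_1,\ldots,y_m,v\in K$. We shrink $Q:=\conv\{y_1,\ldots,y_m\}$ towards $v$. For $t\in[0,1]$, the set $Q_t:=(1-t)Q+tv$ is the convex hull of the $m$ points $(1-t)y_i+tv$ of $K$. By the induction hypothesis and Step 1, $\SOL(Q_t)$ is a single point $x(t)$. As $\varphi$ is affine in $y$, this says that $x(t)$ is the only $x$ satisfying
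\begin{equation}\label{path}
g(x)\in Q_t,\qquad (1-t)\varphi(x,y_i)+t\varphi(x,v)\geq0\quad(i=1,\ldots,m).
\end{equation}
Consider the compact sets $U:=S(y_1)\cap\cdots\cap S(y_m)$ and $V:=S(v)$. By \eqref{path}, $x(0)\in U$ and $x(1)\in V$. Moreover, $x(t)\in U\cup V$ for every $t$, since a convex combination of two negative numbers is negative.

The path $t\mapsto x(t)$ is continuous. Indeed, let $t_k\to t$. The points $x(t_k)$ lie in the compact set $U\cup V$. Each of their cluster points satisfies \eqref{path} at $t$, because $g$ and $\varphi$ are continuous and $Q$ is compact, and hence equals $x(t)$.

Thus $\{t\mid x(t)\in U\}$ and $\{t\mid x(t)\in V\}$ are nonempty closed sets covering $[0,1]$. By connectedness they share a point $s$. The affine function $\varphi(x(s),\cdot)$ is nonnegative at $y_1,\ldots,y_m,v$, and so on their convex hull $P$. Also $g(x(s))\in Q_s\subseteq P$. Hence $x(s)\in\SOL(P)$, which completes the induction.\vspace{2mm}

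By Steps 2 and 3, the sets $S(y)$, $y\in K$, are compact and any finitely many of them have a common point. Their intersection, which is $\SOL(K)$, is therefore nonempty. By Step 1 it is a single point.
\end{proof}

\begin{remark}\rm
Step 1 is the usual uniqueness argument, and Step 2 uses the normalization found in \cite{GS19,BHZ20}. The final appeal to the finite intersection property is classical \cite{F61}. Proving existence by induction under a strict monotonicity property is Wald's idea (see \cite{J99}), and covering a segment by two closed sets is familiar from elementary proofs of minimax theorems \cite{K88}. We claim none of these devices as new. The simplification lies in combining them so that the single estimate of Step 2 gives both the continuity of the path and the passage from polytopes to the possibly unbounded set $K$.
\end{remark}

\begin{remark}\rm
Step 3 and the three sentences after it take the place of the extension lemma, the natural mapping, the homotopy and the alternative theorem of \cite{BHZ20}. One could instead pass to $f\circ g^{-1}$ as in \cite{AL13}. That route still needs Proposition \ref{onto} and the arguments of Steps 1 and 2. In addition, it needs a proof that $g^{-1}$ is continuous on $K$ and an existence theorem on compact sets, such as those of \cite{HS66,C16}.
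\end{remark}

Theorem \ref{main} also contains the second theorem of \cite[Sect.~4]{BHZ20}, which assumes $K\subseteq g(H)$ together with the injectivity of $g$. When $g(x)=x$, as for polynomial and tensor VIs, the inclusion $K\subseteq g(H)$ is automatic and the degree is not needed at all. The following example shows that Theorem \ref{main} goes beyond both of these theorems of \cite{BHZ20}, and that the inclusion cannot be omitted.

\begin{example}\label{ex}
Let $H=C=\mathbb{R}^2$, $f(x)=(x_1,x_2+1)$ and $g(x)=(x_1,|x_2|)$. Then $\delta_1=\delta_2=1$, $f^\infty(x)=x$ and $g^\infty=g$.
\end{example}

First, take $K=\mathbb{R}\times\{0\}\subseteq g(H)$. Then $g^{-1}(K)=R=K$. On this set $\langle f(x)-f(z),g(x)-g(z)\rangle=\|x-z\|^2$ and $\langle f^\infty(x),g^\infty(x)\rangle=\|x\|^2$, so Theorem \ref{main} applies. The solution is $x=0$. However, $g$ is not injective. Nor is it surjective, so the degree condition fails by Proposition \ref{onto}.

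Second, take $K=\{0\}\times[-1,0]\not\subseteq g(H)$. Then $g^{-1}(K)=R=\{0\}$, so (i) and (ii) hold vacuously. There is no solution, since $\langle f(0),y-g(0)\rangle=-1$ for $y=(0,-1)\in K$.

\section{Conclusion}\label{s5}

We have proved the unique solvability theorem of Bai, Huang and Zheng by an elementary induction, with its degree condition weakened to $K\subseteq g(H)$. Weak homogeneity is used only to bound the sets $S(y)$. The induction depends on uniqueness on every polytope in $K$, so it does not address the existence results of \cite{BHZ20} that dispense with strict monotonicity.

\end{document}
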